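# Cross-Validation When the Clusters Are Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Delete-cluster cross-validation selects regression models optimally, but it must be told which observations belong together. This paper determines when that information is unnecessary. The answer depends on a localization index $\rho$, a normalized fourth moment of the hat matrix, computed from the regressors alone. Consider nested least-squares models whose smallest dimension diverges and whose leverages satisfy a logarithmic bound. Let the errors have bounded moments of order above four, a nondegenerate covariance matrix, and clusters of bounded size. We show that some rule without cluster labels attains the optimal mean-squared error, uniformly over regression functions and error distributions, if and only if the index tends to zero. When it does, an explicit criterion, blind cross-validation, is optimal, even under unknown multi-way or network dependence. When it does not, every rule fails, even with clusters of size two, because randomly paired noise can imitate a regression function. The index vanishes in well-conditioned regressions on many covariates, under moment conditions. It does not vanish in low-dimensional spline or trigonometric regressions with balanced leverage. For clusters of growing size $N$, a suitably tuned criterion remains optimal under the known-cluster growth condition if $N^3\rho\to0$. This requirement cannot be weakened to $N^3\rho=O(1)$.

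## 1 Introduction

Researchers are often unsure how their observations are clustered. Hansen (2025) showed that this matters for model selection. Delete-one cross-validation can severely overfit a clustered sample, while delete-cluster cross-validation is asymptotically optimal. As he notes in his conclusion, the remedy presumes that the clusters are correctly specified. This paper asks whether any method can be optimal when they are not specified at all.

We measure performance by regression mean-squared error, as in Li (1987), Andrews (1991), and Hansen (2025). The researcher sees the dependent variable and the regressors. There are no cluster labels, locations, time ordering, or repeated samples.

Our main result is a necessary and sufficient condition. It applies to nested models of diverging dimension with small leverages, and to nondegenerate errors with bounded moments and bounded cluster sizes. In this setting, uniformly optimal selection without labels is possible exactly when a computable index of the hat matrix tends to zero.

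Sufficiency rests on a simple observation. Dependence between two errors affects estimation variance only through the corresponding entry of the hat matrix. It is therefore enough to treat the pairs with large entries as if they were dependent, whether or not they are. This works when those pairs carry a small share of the hat matrix. Necessity is harder, since it concerns all selection rules and arbitrary designs. When the share is not small, we construct a signal with independent errors, and a noise with clusters of size two, which generate almost the same data but call for different models.

We also allow growing clusters and strong dependence. In one-way and two-way random effects examples with many Gaussian regressors, our criterion is optimal without being told how many clustering dimensions there are. For general designs we find the sharp trade-off between cluster size and the index.

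Existing optimality results for clustered cross-validation use the labels. Besides Hansen (2025), see Xu and Huang (2012) for penalized splines. Rabinowicz and Rosset (2022) and Atanasov, Zavatone-Veth, and Pehlevan (2024) correct cross-validation using information on the covariance structure. Barnes and Dubrawski (2018) study the bias caused by errors in estimated clusters.

The tendency of correlated noise to resemble signal is familiar in smoothing; see Hart (1991) and Opsomer, Wang, and Yang (2001). The remedies of Chu and Marron (1991), Burman, Chow, and Nolan (1994), and De Brabanter, Cao, Gijbels, and Opsomer (2018) rely on dependence decaying with a known ordering or distance. Our criterion also discounts near neighbors, but takes its notion of nearness from the hat matrix and assumes no decay.

Unknown clusters have been studied for inference. Bai, Choi, and Liao (2024) threshold covariances estimated from a long panel, and Cao, C. Hansen, Kozbur, and Villacorta (2021) learn clusters from a given dissimilarity measure. The principle that error dependence matters only where the regressors are also dependent appears in Moulton (1986), Barrios, Diamond, Imbens, and Kolesár (2012), and Ding, Lei, Zhang, and Zhou (2026). Kojevnikov and Song (2023) prove impossibility results for inference with large clusters. Park and Jung (2026) obtain lower bounds for covariance functionals by trading the means of paired signs against their covariance. To our knowledge, no earlier work characterizes the designs that permit optimal selection under unknown clustering.

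Section 2 describes the setting and Section 3 the criterion. Section 4 establishes its optimality, Section 5 gives the impossibility result, and Section 6 combines the two. Section 7 evaluates the index for common designs. Section 8 treats large clusters and Section 9 concludes. The Appendix contains the proofs.

## 2 Regression with Unknown Clusters

We condition on the regressors and write the $n$ observations as

$$Y=\mu+e,\qquad \mathbb E[e]=0,\qquad \mathbb E[ee']=\Sigma. \tag{1}$$

The conditional mean $\mu\in\mathbb R^n$ is unrestricted. All quantities may change with $n$.

The errors have an unknown *dependency graph*. This is a graph on $\{1,\dots,n\}$ such that the errors in two disjoint sets are independent whenever no edge joins the sets. Every vertex has fewer than $N_n$ neighbors. Under one-way clustering, $N_n$ can be taken as the largest cluster size. Under multi-way clustering, observations are neighbors if they share any cluster. We also set

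$$s_n=\max_i\sum_{j=1}^n|\Sigma_{ij}|.$$

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the sum of singular values. Note that $\|\Sigma\|\le s_n$.

There are $M$ models estimated by least squares. Model $m$ has projection matrix $P(m)$, of rank $k(m)\ge1$, and residuals $\widehat e(m)=(I_n-P(m))Y$. Its mean-squared error is

$$\mathrm{MSE}(m)=\mathbb E\|P(m)Y-\mu\|^2=\mu'(I_n-P(m))\mu+\operatorname{tr}(P(m)\Sigma). \tag{2}$$

The infeasible optimum is $Q_n=\min_m\mathrm{MSE}(m)$, which we assume is positive. The models are *nested* if their column spaces strictly increase with $m$.

A *rule* $\widehat m$ is any function of $Y$ and the regressors, possibly randomized, with values in $\{1,\dots,M\}$. It is *uniformly optimal* over classes $\mathcal C_n$ of distributions if, for every $t>0$,

$$\sup_{\mathcal C_n}\ \mathbb P\left[\mathrm{MSE}(\widehat m)>(1+t)Q_n\right]\to0. \tag{3}$$

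## 3 Blind Cross-Validation

With known clusters, the delete-cluster criterion can be written as

$$\mathrm{CCV}(m)=\left\|(I_n-P_{\rm cl}(m))^{-1}\widehat e(m)\right\|^2, \tag{4}$$

where $P_{\rm cl}(m)$ keeps the within-cluster entries of $P(m)$ and sets the others to zero (Hansen, 2025, Lemma 4). Keeping only the diagonal gives delete-one cross-validation. We retain formula (4) but let the hat matrix decide which entries to keep.

Let $P_0$ be the projection on a chosen set of regressors common to all models. The choice $P_0=0$ is always allowed. Let $h_{ij}(m)$ denote the entries of the projection $H(m)=P(m)-P_0$. Define

$$c_{ij}(m)=\frac{2h_{ij}(m)}{h_{ii}(m)+h_{jj}(m)}\in[-1,1],$$

with $0/0=0$. The **localization index** is

$$\rho(m)=\frac1{k(m)}\sum_{i=1}^n\sum_{j=1}^n h_{ij}(m)^2c_{ij}(m)^2,\qquad \bar\rho_n=\max_{1\le m\le M}\rho(m). \tag{5}$$

Since $\sum_{i,j}h_{ij}(m)^2\le k(m)$, the index lies in $[0,1]$. It is large when much of the hat matrix is carried by entries comparable in size to the leverages. For a regression on mutually exclusive dummies with $P_0=0$, it equals one.

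The criterion is computed in three steps, given a constant $\varepsilon_n\in(0,1/2]$.

1. Form the matrix $A(m)$ with entries $h_{ij}(m)\,1\{|c_{ij}(m)|\ge\rho(m)^{1/3}\}$.
2. Form $B(m)$ by truncating the eigenvalues of $A(m)$ to $[-\varepsilon_n,\varepsilon_n]$, leaving the eigenvectors unchanged.
3. Calculate the **blind cross-validation** criterion

$$\mathrm{BCV}(m)=\left\|(I_n-B(m))^{-1}\widehat e(m)\right\|^2. \tag{6}$$

The selected model $\widehat m_{\rm BCV}$ minimizes (6). The default choice is $\varepsilon_n=\min\{1/2,\bar\rho_n^{1/6}\}$.

The first step does not estimate the clusters. It may link independent observations and miss dependent ones. The second step enforces the analog of negligible cluster leverage. No model is re-estimated.

## 4 Asymptotic Optimality of BCV

The models need not be nested in this section. Define

$$\xi_n=\sum_{m=1}^M\left[\left(\frac{N_n}{\mathrm{MSE}(m)}\right)^r+\left(\frac{N_n^2k(m)}{\mathrm{MSE}(m)^2}\right)^r\right],\qquad \omega_n=\max_{1\le m\le M}\frac{s_nk(m)\rho(m)^{1/3}}{\varepsilon_n\mathrm{MSE}(m)}.$$

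**Assumption 1**

1. $\mathbb E|e_i|^{4r}\le D<\infty$ *for all $i$ and some $r>1$.*
2. $\xi_n\to0$.
3. $\varepsilon_n\to0$ *and* $\omega_n\to0$.

Assumption 1.1 is the moment condition of Hansen (2025). Assumption 1.2 controls sampling noise across models, and is implied by his eigenvalue and growth conditions. Assumption 1.3 replaces knowledge of the clusters. We do not require the eigenvalues of $\Sigma$ to be bounded.

**Theorem 1** *Under Assumption 1.1 there is a constant $C$, depending only on $r$ and $D$, such that for all $n$ and all $t>0$,*

$$\mathbb P\left[\max_{1\le m\le M}\frac{\left|\mathrm{BCV}(m)-\mathrm{MSE}(m)-e'e+2\operatorname{tr}(P_0\Sigma)\right|}{\mathrm{MSE}(m)}>12(\varepsilon_n+\omega_n)+t\right]\le\frac{C\xi_n}{t^{2r}}.$$

The terms $e'e$ and $\operatorname{tr}(P_0\Sigma)$ are the same for all models, so they do not affect selection.

**Theorem 2** *Under Assumption 1, $\mathrm{MSE}(\widehat m_{\rm BCV})/Q_n\to_p1$. The rule is uniformly optimal over any classes on which Assumption 1 holds uniformly.*

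The following special cases are easier to interpret.

**Corollary 1** *Suppose that Assumption 1.1 holds, the $k(m)$ are distinct, and $\varepsilon_n\to0$. Then Assumption 1 holds in each of the following cases.*

*(a) $\lambda_{\min}(\Sigma)\ge\underline\lambda>0$, $N_n^{2r}/Q_n^{r-1}\to0$, and $N_n\bar\rho_n^{1/3}=o(\varepsilon_n)$.*

*(b) $\lambda_{\min}(\Sigma)\ge\underline\lambda>0$, $\|\Sigma\|=O(1)$, $N_n^{2r}/Q_n^{r-1}\to0$, and $N_n^{1/2}\bar\rho_n^{1/3}=o(\varepsilon_n)$.*

*(c) $\mathrm{MSE}(m)\ge cN_nk(m)$ for all $m$ and some $c>0$, $\min_mk(m)\to\infty$, and $\bar\rho_n^{1/3}=o(\varepsilon_n)$.*

The condition $N_n^{2r}/Q_n^{r-1}\to0$ is Hansen's growth condition for nested models. In case (a), a suitable $\varepsilon_n$ exists whenever $N_n^3\bar\rho_n\to0$, and choosing it requires only an upper bound on cluster size. Case (c) describes strong dependence, where estimation variance is proportional to cluster size. There the default $\varepsilon_n$ works whenever $\bar\rho_n\to0$, with no further restriction on $N_n$.

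## 5 Impossibility

We now turn to designs whose index does not vanish. The main tool compares two experiments with outcomes $y\in\{-1,1\}^n$. A *matching* is a set of disjoint pairs of indices.

Let $Z$ be a positive semi-definite $n\times n$ matrix, and let $g\sim N(0,Z)$.

**Signal experiment.** Draw $g$ conditional on $\max_i|g_i|\le1/2$. Given $g$, the $y_i$ are independent with means $g_i$.

**Noise experiment.** Draw a random matching $\mathcal M$. Given $\mathcal M$, the vector $y$ has probability function

$$2^{-n}\prod_{\{i,j\}\in\mathcal M}\left(1+\tfrac12\operatorname{sgn}(Z_{ij})y_iy_j\right). \tag{7}$$

Under (7) every $y_i$ has mean zero. The matched pairs and the unmatched observations form independent clusters. In both experiments only $y$ is observed.

**Theorem 3** *Suppose that $\sum_j|Z_{ij}|\le1/8$ for every $i$, and that $\beta=\mathbb P[\max_i|g_i|>1/2]\le1/2$. Then the distribution of $\mathcal M$ can be chosen so that the total variation distance between the distributions of $y$ in the two experiments is at most $\sqrt\beta$.*

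The bound does not grow with $n$ or with the expected signal energy $\operatorname{tr}(Z)$. A signal that could be large enough to change the optimal model can thus be invisible to every test. The proof combines two known facts. The first is the existence of a random matching with multiplicative inclusion probabilities, a case of the construction of Shearer (1985); see Heilmann and Lieb (1972) and Scott and Sokal (2005). The second is the Gaussian representation of sums over matchings, used for example by Alberici, Contucci, and Mingione (2015).

Let $\mathcal P_n$ be the class of distributions (1) with arbitrary $\mu$, independent clusters of size at most two, $|e_i|\le3/2$, and all eigenvalues of $\Sigma$ in $[1/2,3/2]$.

**Theorem 4** *Let the models be nested. Suppose there are models $m^*=m_n^*$, with $k=k(m^*)\to\infty$, and a constant $\rho_0>0$ such that*

$$\rho(m^*)\ge\rho_0,\qquad \frac{k(1)-\operatorname{rank}(P_0)}{k}\to0,\qquad \max_ih_{ii}(m^*)\le\frac1{2\log k}.$$

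*Then every rule satisfies*

$$\liminf_{n\to\infty}\ \sup_{\mathcal P_n}\ \mathbb P\left[\mathrm{MSE}(\widehat m)\ge\left(1+\frac{\rho_0}{25}\right)Q_n\right]\ge\frac12.$$

*This remains true if the supremum is restricted to distributions with $Q_n\ge k/2$.*

If the leverages of the largest model tend to zero, these restricted distributions satisfy Assumption 1 of Hansen (2025). Delete-cluster cross-validation with the true labels is then optimal. The loss in Theorem 4 is therefore due entirely to the missing labels.

## 6 A Necessary and Sufficient Condition

Let $\mathcal D_n(N,r,D,\underline\lambda)$ be the class of distributions (1) with arbitrary $\mu$, a dependency graph with all degrees below $N$, $\mathbb E|e_i|^{4r}\le D$, and $\lambda_{\min}(\Sigma)\ge\underline\lambda$. The following is our main theorem.

**Theorem 5** *Let there be $M\ge2$ nested models with $k(1)\to\infty$, and set $P_0=P(1)$. Suppose that $h_{ii}(m)\le1/(2\log k(m))$ for all $i$ and $m$. The following statements are equivalent.*

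*(a) Some rule is uniformly optimal over $\mathcal P_n$.*

*(b) $\bar\rho_n\to0$.*

*(c) BCV with the default $\varepsilon_n$ is uniformly optimal over $\mathcal D_n(N,r,D,\underline\lambda)$, for every fixed $N$, $r>1$, $D$, and $\underline\lambda>0$.*

Theorem 5 has three implications. First, whether labels are needed is a property of the regressors, and can be assessed before looking at the dependent variable. Second, unknown pairs are already the hardest case: a design that permits optimal selection under unknown pairs permits it under every unknown network of bounded degree. Third, no other rule is uniformly optimal on a larger set of these designs than BCV.

## 7 Many Regressors and Series Regressors

We set $P_0=0$ in this section. We first consider random regressors $X_1,\dots,X_n\in\mathbb R^{k(M)}$. Let $X_i^k$ denote the first $k$ coordinates, and let model $m$ use $X_i^{k(m)}$.

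**Theorem 6** *Suppose that, for constants $C<\infty$ and $\alpha>0$:*

1. *Every coordinate of every $X_i$ has eighth moment at most $C$.*
2. *The eigenvalues of $n^{-1}\sum_iX_iX_i'$ lie in $[1/C,C]$ with probability tending to one.*
3. *For each $i$, all but at most $N_n$ indices $j$ satisfy $\mathbb E[(X_i^{k\prime}X_j^k)^4]\le Ck^{3-\alpha}$ for $k(1)\le k\le k(M)$.*

*If $k(1)\to\infty$ and $N_nk(M)/n\to0$, then $\bar\rho_n\to_p0$.*

The third condition holds with $\alpha=1$ if the regressors have a dependency graph with degrees below $N_n$ and unit linear combinations have bounded fourth moments. Dependence between neighbors is unrestricted.

In the next two examples the errors are independent of the regressors. Their components are mutually independent with mean zero, fixed positive variances, and bounded moments of order $4r$. We take $k(1)\to\infty$ and $k(M)/G\to0$. Theorem 1 is applied conditionally on the regressors.

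**Example 1** *There are $G$ clusters of size $N$. The regressors are constant within clusters and independent $N(0,I)$ across clusters. The errors are $u_g+\eta_{ig}$. Theorem 6 applies, and $\operatorname{tr}(P(m)\Sigma)=(\sigma_\eta^2+N\sigma_u^2)k(m)$. By Corollary 1(c), default BCV is optimal for any sequence of cluster sizes.*

This is a random-regressor version of Hansen's leading example, in which delete-one cross-validation has a negative variance penalty once $(N-2)\sigma_u^2>\sigma_\eta^2$.

**Example 2** *The observations form a $G\times G$ array. The regressors are $X_{ab}=U_a+V_b$, with all $U_a$ and $V_b$ independent $N(0,I/2)$. The errors are $u_a+v_b+\eta_{ab}$, so $N_n=2G-1$. In spectral norm, the sample second-moment matrix of the regressors converges to $I$, and that of their row means converges to $I/2$. Hence Theorem 6 applies, and*

$$\operatorname{tr}(P(m)\Sigma)\ge\sigma_u^2Gk(m)\left(\tfrac12+o_p(1)\right)$$

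*uniformly in $m$. By Corollary 1(c), default BCV is optimal without knowledge of the rows or columns.*

Series regressions in a fixed number of variables behave differently. The reason is that products of series terms lie in a space not much larger than the model itself.

**Theorem 7** *Suppose that the elementwise products of pairs of regressors in model $m$, including squares, span a space of dimension at most $K$. If $\max_ih_{ii}(m)\le\Gamma k(m)/n$, then*

$$\rho(m)\ge\frac{k(m)}{8\Gamma K}.$$

**Example 3** *For tensor-product trigonometric series in $d$ variables, $K\le2^dk(m)$. For tensor-product splines of degree $q$, $K\le(2q+1)^dk(m)$. Suppose that $d$, $q$, and $\Gamma$ are fixed and the models are nested. If $k(1)/k(M)\to0$ and $k(M)\log k(M)/n\to0$, then Theorem 4 applies with $m^*=M$. No rule is uniformly optimal.*

Labels are thus needed when a few variables are modeled flexibly, and can be dispensed with when there are many distinct covariates.

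## 8 Large Clusters

Corollary 1(a) allows growing clusters when $N_n^3\bar\rho_n\to0$. No rule can improve on this condition in general. Moreover, the cost of missing labels can then be arbitrarily large.

**Theorem 8** *Fix any $C_0>1$ and set $P_0=0$. Along a sequence of sample sizes, there are designs with two nested models and integers $N_n\to\infty$ such that*

$$N_n^3\bar\rho_n=O(1),\qquad \frac{N_n^2}{k(1)}\to0,\qquad N_n\max_ih_{ii}(2)\to0,$$

*and such that every rule satisfies*

$$\liminf_{n\to\infty}\ \sup\ \mathbb P\left[\mathrm{MSE}(\widehat m)\ge C_0Q_n\right]\ge\frac25.$$

*The supremum is over distributions with independent one-way clusters of size at most $N_n$, $|e_i|\le3$, and $\lambda_{\min}(\Sigma)\ge1$.*

These distributions satisfy Assumptions 1.1 and 1.2, and their clusters have negligible leverage. In the construction, each observation picks one of many shocks at random. Conditional on the picks, the sample is clustered noise. Conditional on the shocks, it is a signal with independent errors.

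## 9 Conclusion

For nested models of diverging dimension with small leverages and bounded cluster sizes, one statistic of the regressors decides whether optimal selection requires cluster labels. If the localization index vanishes, blind cross-validation is optimal under unknown dependence. If it does not, no rule can replace the labels.

The impossibility results are worst-case statements. They use regression functions that change with the sample size and errors with discrete distributions. They do not rule out adaptation when the function is fixed or the errors are known to be Gaussian. For growing clusters, our condition is sharp in terms of the index, but is not a characterization design by design. We have not studied finite-sample performance by simulation.

## 10 Appendix

### 10.1 Whittle Inequalities

Let $\|x\|_q=(\mathbb E|x|^q)^{1/q}$ for a random variable $x$, and fix $q\ge2$. Below, $C_q$ denotes constants depending only on $q$. For independent mean-zero $e_i$, Whittle (1960, Theorem 2) proved that

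$$\|a'e\|_q\le C_q\|a\|\max_i\|e_i\|_q,\qquad \|e'Fe-\mathbb E[e'Fe]\|_q\le C_q\|F\|_F\max_i\|e_i\|_{2q}^2. \tag{8}$$

We need an auxiliary version for dependency graphs. The coloring argument is standard; see Janson (2004).

**Lemma 1** *If the mean-zero $e_i$ have a dependency graph with degrees below $N$, then (8) holds with the first bound multiplied by $N^{1/2}$ and the second by $N$.*

**Proof.** Color the graph with $N$ colors so that neighbors have different colors. Variables of one color are mutually independent. Apply (8) to each color, and add the bounds using the Minkowski and Cauchy-Schwarz inequalities. This proves the first claim.

For the second, normalize $\max_i\|e_i\|_{2q}=1$. Call an ordered pair $(i,j)$ *near* if $i=j$ or $i$ and $j$ are neighbors, and *far* otherwise. Link two near pairs if a member of one equals or neighbors a member of the other. This is a dependency graph for the variables $e_ie_j-\Sigma_{ij}$ indexed by near pairs, and its degrees are below $4N^2$. By the first claim, the near pairs contribute at most $C_qN\|F\|_F$.

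For the far pairs, mark each vertex independently with probability $1/N$, independently of $e$. Let $S$ be the set of marked vertices with no marked neighbor. For a far pair,

$$\pi_{ij}=\mathbb P[i,j\in S]\ge N^{-2}(1-1/N)^{2(N-1)}\ge1/(8N^2).$$

Distinct members of $S$ always form a far pair, so

$$\sum_{\rm far}F_{ij}e_ie_j=\mathbb E_S\Big[\sum_{i\ne j\in S}F_{ij}e_ie_j/\pi_{ij}\Big].$$

For fixed $S$, the $e_i$ with $i\in S$ are mutually independent. By Minkowski's inequality, (8), and Jensen's inequality, the $L^q$ norm of the left side is at most

$$C_q\,\mathbb E_S\Big(\sum_{i\ne j\in S}F_{ij}^2/\pi_{ij}^2\Big)^{1/2}\le C_q\Big(\sum_{\rm far}F_{ij}^2/\pi_{ij}\Big)^{1/2}\le\sqrt8\,C_qN\|F\|_F.\qquad\blacksquare$$

### 10.2 Intermediate Results

We omit the model index where possible, and write $\delta=\rho^{1/3}$, $\varepsilon=\varepsilon_n$, and $s=s_n$.

**Lemma 2** *Let $V=(I_n-B)^{-2}-I_n$. Then*

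$$\|V\|\le6\varepsilon,\qquad \|V\|_F^2\le36k\delta,\qquad |\operatorname{tr}(V\Sigma)-2\operatorname{tr}(H\Sigma)|\le6sk\delta/\varepsilon.$$

**Proof.** If $\rho=0$ then $H=0$ and the claims are trivial. Otherwise, retained entries have $c_{ij}^2\ge\delta^2$, so

$$\|B\|_F^2\le\|A\|_F^2\le k\rho/\delta^2=k\delta.$$

Discarded entries satisfy $|h_{ij}|\le\delta(h_{ii}+h_{jj})/2$. Hence

$$|\operatorname{tr}((H-A)\Sigma)|\le\delta\sum_ih_{ii}\sum_j|\Sigma_{ij}|\le sk\delta.$$

Applying $(|x|-\varepsilon)_+\le x^2/(4\varepsilon)$ to the eigenvalues of $A$ gives $\|A-B\|_*\le k\delta/(4\varepsilon)$. Since $\|\Sigma\|\le s$ and $\varepsilon\le1/2$,

$$|\operatorname{tr}((H-B)\Sigma)|\le sk\delta\left(1+\frac1{4\varepsilon}\right)\le\frac{sk\delta}\varepsilon. \tag{9}$$

For $|x|\le1/2$ we have $|(1-x)^{-2}-1|\le6|x|$ and $|(1-x)^{-2}-1-2x|\le8x^2$. Applied to the eigenvalues of $B$, the first inequality gives the first two claims. The second gives

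$$|\operatorname{tr}((V-2B)\Sigma)|\le8sk\delta\le4sk\delta/\varepsilon.$$

Adding twice (9) gives the third claim. ∎

The next lemma is the special case of Shearer's construction that we need.

**Lemma 3** *Let $z_{ij}=z_{ji}\ge0$ satisfy $\sum_{j\ne i}z_{ij}\le1/4$ for every $i$. There is a random matching $\mathcal M$ such that, for every matching $F$,*

$$\mathbb P[F\subseteq\mathcal M]=z^F:=\prod_{\{i,j\}\in F}z_{ij}.$$

**Proof.** For a set $U$ of indices, let $\psi(U)=\sum_F(-1)^{|F|}z^F$, summing over matchings within $U$. Thus $\psi(\emptyset)=1$, and for $i\in U$,

$$\psi(U)=\psi(U\setminus\{i\})-\sum_{j\in U\setminus\{i\}}z_{ij}\,\psi(U\setminus\{i,j\}).$$

We claim that $\psi(U)\ge\psi(U\setminus\{i\})/2>0$. By induction on $|U|$, we have $\psi(U\setminus\{i,j\})\le2\psi(U\setminus\{i\})$. The sum in the display is then at most $\psi(U\setminus\{i\})/2$, which proves the claim.

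Give each matching $F$ the nonnegative mass $z^F\psi(U_F)$, where $U_F$ is the set of indices it leaves unmatched. Expanding $\psi$, the total mass of the matchings containing $F_0$ is

$$\sum_{F'\supseteq F_0}z^{F'}\sum_{F_0\subseteq F\subseteq F'}(-1)^{|F'|-|F|}=z^{F_0}.$$

Taking $F_0=\emptyset$ shows that the masses sum to one. ∎

**Lemma 4** *The matrix $Z$ with entries $Z_{ij}=h_{ij}c_{ij}^2/16$ is positive semi-definite, and*

$$Z_{ii}=h_{ii}/16,\qquad \sum_j|Z_{ij}|\le1/8,\qquad \operatorname{tr}(HZ)=k\rho/16.$$

**Proof.** Rows with $h_{ii}=0$ vanish and may be ignored. The matrix with entries

$$\frac1{h_{ii}+h_{jj}}=\int_0^\infty\exp(-th_{ii})\exp(-th_{jj})\,dt$$

is positive semi-definite. By the Schur product theorem, so are $(c_{ij})$ and $Z$. Because $|c_{ij}|\le1$ and $H$ is idempotent,

$$\sum_j|h_{ij}|c_{ij}^2\le\sum_j|h_{ij}||c_{ij}|\le\frac2{h_{ii}}\sum_jh_{ij}^2=2.$$

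The other claims follow from $c_{ii}=1$ and (5). ∎

### 10.3 Proof of Theorem 1

Let $R=I_n-P$ and $b=R\mu$. Then $\widehat e=b+Re$ and $\mathrm{BCV}=\widehat e\,'(I_n+V)\widehat e$. Expanding,

$$\mathrm{BCV}-e'e=b'b+b'Vb+2a'e+e'Fe,\qquad a=b+RVb,\quad F=RVR-P. \tag{10}$$

The expectation of (10) is

$$b'b+b'Vb+\operatorname{tr}(V\Sigma)-2\operatorname{tr}(VP\Sigma)+\operatorname{tr}(PVP\Sigma)-\operatorname{tr}(P\Sigma). \tag{11}$$

Recall that $\mathrm{MSE}=b'b+\operatorname{tr}(P\Sigma)$ and $sk\delta\le\varepsilon\omega_n\mathrm{MSE}$. Lemma 2 gives

$$|b'Vb|+|\operatorname{tr}(PVP\Sigma)|\le6\varepsilon\,\mathrm{MSE},$$

$$|\operatorname{tr}(V\Sigma)-2\operatorname{tr}(P\Sigma)+2\operatorname{tr}(P_0\Sigma)|\le6\omega_n\mathrm{MSE}.$$

Together with the Cauchy-Schwarz inequality, it also gives

$$2|\operatorname{tr}(VP\Sigma)|\le2\sqrt{\operatorname{tr}(V\Sigma V)\operatorname{tr}(P\Sigma)}\le12\sqrt{\varepsilon\omega_n}\,\mathrm{MSE}\le6(\varepsilon+\omega_n)\mathrm{MSE}.$$

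Hence (11) differs from $\mathrm{MSE}-2\operatorname{tr}(P_0\Sigma)$ by at most $12(\varepsilon+\omega_n)\mathrm{MSE}$.

It remains to bound the centered part of (10). By Lemma 2, $\|a\|\le4\|b\|\le4\,\mathrm{MSE}^{1/2}$ and $\|F\|_F\le7k^{1/2}$. Lemma 1 with $q=2r$ yields

$$\mathbb E\left|2a'e+e'Fe-\mathbb E[e'Fe]\right|^{2r}\le C\left[(N_n\mathrm{MSE})^r+(N_n^2k)^r\right].$$

Apply Markov's inequality at level $t\,\mathrm{MSE}(m)$ and sum over $m$. ∎

### 10.4 Proofs of Theorem 2 and Corollary 1

Let $\zeta_n$ be the maximum in Theorem 1. Under Assumption 1, $\zeta_n\to_p0$. Comparing the criterion at $\widehat m_{\rm BCV}$ with its value at the optimal model gives

$$(1-\zeta_n)\mathrm{MSE}(\widehat m_{\rm BCV})\le(1+\zeta_n)Q_n.$$

This proves Theorem 2. Uniformity follows because the bound in Theorem 1 is explicit.

For the corollary, each row of $\Sigma$ has at most $N_n$ nonzero entries. Therefore $s_n\le N_nD^{1/(2r)}$ and $s_n\le N_n^{1/2}\|\Sigma\|$. In cases (a) and (b), $\mathrm{MSE}(m)\ge\max\{Q_n,\underline\lambda k(m)\}$. This gives $\omega_n\to0$ and, for constants $C$ and $C'$,

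$$\xi_n\le CN_n^{2r}\sum_{k\ge1}\max\{Q_n,\underline\lambda k\}^{-r}\le C'N_n^{2r}Q_n^{1-r}\to0.$$

In case (c), $\omega_n\le C\bar\rho_n^{1/3}/\varepsilon_n\to0$ and $\xi_n\le C\sum_mk(m)^{-r}\to0$. ∎

### 10.5 Proof of Theorem 3

Take $\mathcal M$ from Lemma 3 with $z_{ij}=2|Z_{ij}|$. Expand the product in (7) and average over $\mathcal M$. The probability function in the noise experiment is

$$p_{\rm noise}(y)=2^{-n}\sum_F\prod_{\{i,j\}\in F}Z_{ij}y_iy_j,$$

where the sum is over all matchings. By the Isserlis-Wick formula, $\mathbb E\prod_{i\in U}g_i$ is the sum of $\prod Z_{ij}$ over the perfect matchings of $U$. We obtain the exact identity

$$p_{\rm noise}(y)=\mathbb E[p_g(y)],\qquad p_g(y)=\prod_{i=1}^n\frac{1+g_iy_i}2. \tag{12}$$

Let $E$ be the event $\max_i|g_i|>1/2$. The signal experiment has $p_{\rm signal}=\mathbb E[p_g\mid E^c]$. By (12),

$$p_{\rm noise}-p_{\rm signal}=-\beta p_{\rm signal}+\mathbb E[1_Ep_g].$$

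On $E$, the function $p_g$ may take negative values. Let $\Delta$ be the Euclidean distance from $g$ to the cube $[-1/2,1/2]^n$. For $x\ge1$ we have $\log x\le x-1\le(x-1/2)^2/2$. Therefore

$$\sum_y|p_g(y)|=\prod_i\max\{1,|g_i|\}\le\exp(\Delta^2/2).$$

Since $\|Z\|\le1/8$, $\Delta$ is an $8^{-1/2}$-Lipschitz function of a standard normal vector. Since $\beta\le1/2$, zero is a median of $\Delta$. The Gaussian concentration inequality states that an $L$-Lipschitz function exceeds its median by more than $t$ with probability at most $\exp(-t^2/(2L^2))$ (Ledoux, 2001). Thus $\mathbb P[\Delta>t]\le\exp(-4t^2)$, and

$$\mathbb E\exp(\Delta^2)\le1+\int_0^\infty2t\exp(-3t^2)\,dt=\frac43.$$

By the Cauchy-Schwarz inequality,

$$\sum_y|p_{\rm noise}(y)-p_{\rm signal}(y)|\le\beta+\sqrt{4\beta/3}\le2\sqrt\beta.$$

The total variation distance is half of this sum. ∎

### 10.6 Proof of Theorem 4

**Construction.** We have $\rho(1)\le(k(1)-\operatorname{rank}(P_0))/k(1)$, so the assumptions imply $m^*\ge2$ for large $n$. Let $H=H(m^*)$, and take $Z$ from Lemma 4. Using $\exp(-1/x)\le x$ and the leverage bound,

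$$\mathbb P[|g_i|>1/2]\le\exp(-2/h_{ii})\le h_{ii}\exp(-1/h_{ii})\le h_{ii}k^{-2}.$$

Hence $\beta\le1/k$. By Theorem 3, the two experiments are within $k^{-1/2}$ in total variation.

Set $H_1=P(m^*)-P(1)$, $d=k-k(1)$, and $\tau=\operatorname{tr}(H_1Z)$. Since $\|Z\|\le1/8$,

$$\tau=\operatorname{tr}(HZ)-\operatorname{tr}((P(1)-P_0)Z)\ge k\rho_0/16-o(k). \tag{13}$$

Choose a fixed vector $\mu_0$ in the range of $P(m^*)-P(m^*-1)$ with $\|\mu_0\|^2=d$. In both experiments set $Y=\mu_0+y$. Conditional on $\mathcal M$ in the noise experiment, or on $g$ in the signal experiment, the distribution of $Y$ belongs to $\mathcal P_n$. Below, $\mathrm{MSE}$ and $Q_n$ refer to this conditional distribution.

**Noise experiment.** Here $\mu=\mu_0$ and $\Sigma=I_n+S$, where $S_{ij}=\operatorname{sgn}(Z_{ij})/2$ on matched pairs and $S_{ij}=0$ elsewhere. We have $\mathrm{MSE}(1)=d+\operatorname{tr}(P(1)\Sigma)\le3k/2$. For every $m\ge m^*$,

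$$\mathrm{MSE}(m)\ge\operatorname{tr}(P(m^*)\Sigma)=\mathrm{MSE}(1)+\operatorname{tr}(H_1S). \tag{14}$$

For a pair $f=\{i,j\}$, let $w_f=\operatorname{sgn}(Z_{ij})(H_1)_{ij}$. Then $\operatorname{tr}(H_1S)=\sum_fw_f1\{f\in\mathcal M\}$. Its expectation is

$$\tau-\sum_i(H_1)_{ii}Z_{ii}=\tau-o(k),$$

because $(H_1)_{ii}\le h_{ii}\le1/(2\log k)$ and $\operatorname{tr}(Z)\le k/16$.

By Lemma 3, the indicators of disjoint pairs are uncorrelated, and distinct overlapping pairs have covariance $-z_fz_{f'}$. The weights $z_{f'}$ of the pairs overlapping $f$ sum to at most $1/2$. Using $2|w_fw_{f'}|\le w_f^2+w_{f'}^2$, the variance is at most $\frac32\sum_fw_f^2z_f\le k$. Thus $\operatorname{tr}(H_1S)=\tau+o_p(k)$.

By (13), (14), and $1/16>3/50$, with probability tending to one,

$$\mathrm{MSE}(m)\ge(1+\rho_0/25)\,\mathrm{MSE}(1)\quad\text{for all }m\ge m^*. \tag{15}$$

Also $Q_n\ge k/2$, since $\mathrm{MSE}(m)\ge d+k(1)/2$ for $m<m^*$ and $\mathrm{MSE}(m)\ge k/2$ for $m\ge m^*$.

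**Signal experiment.** Here $\mu=\mu_0+g$ and $\Sigma=\operatorname{diag}(1-g_i^2)\le I_n$. For $m<m^*$, let $\Pi_m=P(m)-P(1)$, which has rank $j_m=k(m)-k(1)$. The vector $\mu_0$ lies in the range of $P(m^*)-P(m)$. Therefore

$$\begin{aligned}\mathrm{MSE}(m)-\mathrm{MSE}(m^*)&\ge\|(P(m^*)-P(m))(\mu_0+g)\|^2-(k-k(m))\\&=g'H_1g+2\mu_0'g-(g'\Pi_mg-j_m).\end{aligned} \tag{16}$$

We bound these terms for the unconditioned Gaussian vector $g$. This suffices because the conditioning event has probability tending to one.

The first term has mean $\tau$ and variance at most $2\operatorname{tr}(Z^2)\le k$. The second has mean zero and variance at most $4d/8\le k$. For the third, $\|Z\|\le1/8$ gives

$$\mathbb E\exp(g'\Pi_mg-j_m)\le(4/3)^{j_m/2}\exp(-j_m)\le2^{-j_m}.$$

The $j_m$ are distinct, so $\mathbb P[\max_m(g'\Pi_mg-j_m)>t]\le2\exp(-t)$. Hence (16) is at least $\tau-o_p(k)$, uniformly over $m<m^*$.

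Furthermore, $\mathrm{MSE}(m^*)\le\|g\|^2+k\le17k/16+o_p(k)$. So, with probability tending to one,

$$\mathrm{MSE}(m)\ge(1+\rho_0/25)\,\mathrm{MSE}(m^*)\quad\text{for all }m<m^*. \tag{17}$$

On this event $Q_n\ge3k/4$, because $\Sigma\ge\frac34I_n$.

**Conclusion.** For any rule, the total variation bound gives

$$\mathbb P_{\rm noise}[\widehat m\ge m^*]+\mathbb P_{\rm signal}[\widehat m<m^*]\ge1-k^{-1/2}.$$

The events (15) and (17) depend only on $\mathcal M$ and $g$. It follows that, in one of the experiments, the event

$$\{\mathrm{MSE}(\widehat m)\ge(1+\rho_0/25)Q_n,\ \ Q_n\ge k/2\}$$

has probability at least $1/2-o(1)$. This probability is an average over members of $\mathcal P_n$, so the same lower bound holds for the supremum. ∎

### 10.7 Proof of Theorem 5

Suppose (b) holds. The default $\varepsilon_n$ tends to zero and satisfies $\bar\rho_n^{1/3}=o(\varepsilon_n)$. On $\mathcal D_n(N,r,D,\underline\lambda)$ we have $Q_n\ge\underline\lambda k(1)\to\infty$. The conditions of Corollary 1(a) therefore hold uniformly, and Theorem 2 gives (c).

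Statement (c) implies (a), because $\mathcal P_n\subseteq\mathcal D_n(2,2,(3/2)^8,1/2)$.

Finally, suppose (b) fails. Along a subsequence, there are models $m^*$ with $\rho(m^*)\ge\rho_0>0$. Since $P_0=P(1)$ and $k(m^*)\ge k(1)\to\infty$, Theorem 4 applies along that subsequence. Hence (a) fails. ∎

### 10.8 Proof of Theorem 6

Define $T_k=\sum_i(X_i^k)^{\otimes4}$ and

$$\Phi(k)=\|T_k\|^2=\sum_{i,j}(X_i^{k\prime}X_j^k)^4.$$

The function $\Phi$ is nondecreasing, since $T_k$ is a subvector of $T_{k+1}$.

Consider a model of dimension $k$, and let $\Omega=(\sum_iX_i^kX_i^{k\prime})^{-1}$. On the event in condition 2, $\|\Omega\|\le C/n$ for all models. Thus

$$\sum_{i,j}h_{ij}^4=T_k'\Omega^{\otimes4}T_k\le(C/n)^4\Phi(k).$$

Fix $\theta>0$. Since $\sum_jh_{ij}^2=h_{ii}$, the pairs with $\min\{h_{ii},h_{jj}\}<\theta k/n$ contribute at most $2\theta$ to the index. The other pairs satisfy $c_{ij}^2\le h_{ij}^2n^2/(\theta k)^2$. Therefore

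$$\bar\rho_n\le2\theta+\frac{C^4}{\theta^2}\max_{k(1)\le k\le k(M)}\frac{\Phi(k)}{n^2k^3}. \tag{18}$$

By condition 1, every pair satisfies $\mathbb E(X_i^{k\prime}X_j^k)^4\le Ck^4$. With condition 3,

$$\frac{\mathbb E\Phi(k)}{n^2k^3}\le Ck^{-\alpha}+\frac{CN_nk}n.$$

Let $k_l=\min\{2^lk(1),k(M)\}$, stopping when $k(M)$ is reached. For $k_{l-1}\le k\le k_l$, monotonicity gives $\Phi(k)/k^3\le8\Phi(k_l)/k_l^3$. Summing over $l$, the maximum in (18) has expectation

$$O\left(k(1)^{-\alpha}+N_nk(M)/n\right)=o(1).$$

As $\theta$ is arbitrary, the result follows. ∎

### 10.9 Proof of Theorem 7

We use the rank argument of Welch (1974). Let $T=\{i:h_{ii}\ge k/(2n)\}$, so that $\sum_{i\in T}h_{ii}\ge k/2$. Leverages in $T$ differ by a factor of at most $2\Gamma$. Hence, for $i,j\in T$,

$$c_{ij}^2\ge\frac{h_{ij}^2}{2\Gamma h_{ii}h_{jj}}.$$

Each column of the matrix $(h_{ij}^2)$ is a linear combination of products of regressors, so this matrix has rank at most $K$. Let $W$ be the symmetric matrix with entries $h_{ij}^2/\sqrt{h_{ii}h_{jj}}$, for $i,j\in T$. It has rank at most $K$ and trace at least $k/2$. Therefore

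$$\rho\ge\frac{\|W\|_F^2}{2\Gamma k}\ge\frac{(\operatorname{tr}W)^2}{2\Gamma kK}\ge\frac k{8\Gamma K}.\qquad\blacksquare$$

### 10.10 Proof of Theorem 8

**Design.** Fix a power of two $a\ge20C_0$, and let $p\to\infty$ through multiples of four. Set

$$K=2^p-1,\quad L=2^{2p},\quad J=2^{3p/4},\quad N_0=a2^{p/4},\quad G=L/N_0,\quad n=JL,\quad N_n=2N_0.$$

There is an $L\times K$ array of signs in which any four columns contain all sixteen sign patterns equally often. It is the dual of the double-error-correcting BCH code; see Hedayat, Sloane, and Stufken (1999). Divide the sample into $J$ cells of size $L$, and give each cell one copy of this array. Let $W_i$ be the row assigned to observation $i$.

Model 1 uses $W_i$, and model 2 adds the $J$ cell dummies. All these regressors are orthogonal, so

$$nh_{ij}(1)=W_i'W_j,\qquad nh_{ij}(2)=W_i'W_j+J\,1\{i,j\text{ share a cell}\}.$$

All leverages equal $k(m)/n$, and hence $\rho(m)=k(m)^{-3}n^{-2}\sum_{i,j}(nh_{ij}(m))^4$. For each $i$, the average of $(W_i'W_j)^4$ over $j$ is at most $3K^2$. Thus

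$$\bar\rho_n\le8(3K^2+J^3)/K^3=O(2^{-3p/4}).$$

The three rate conditions in the theorem follow.

**Data.** Give each cell $G$ shocks. Each observation independently picks one of its cell's shocks, uniformly at random. Let $Y_i$ be the picked shock plus $\eta_i$. The shocks and the $\eta_i$ are independent symmetric signs, independent of the picks.

**Conditioning on the picks.** Then $\mu=0$, and the observations that picked the same shock form independent clusters. Also $\Sigma=I_n+\sum_g1_g1_g'$, where $1_g$ is the indicator vector of cluster $g$. The cluster sizes $n_g$ are binomial with mean $N_0$. They are all at most $N_n$ with probability at least $1-n\exp(-N_0/3)\to1$.

Model 2 contains the cell dummies, so

$$\mathrm{MSE}(2)\ge L^{-1}\sum_gn_g^2\ge JN_0\ge aK.$$

The average of $\Sigma$ over the picks is $(2-1/G)I_n$ plus a multiple of the projection on the cell dummies. That projection is orthogonal to $P(1)$, so $\mathbb E[\mathrm{MSE}(1)]\le2K$. By Markov's inequality, $\mathrm{MSE}(1)\le20K$ with probability at least $9/10$. On this event, $\mathrm{MSE}(2)\ge C_0\mathrm{MSE}(1)$.

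**Conditioning on the shocks.** Then the observations are independent, with variances in $[1,2]$. The mean $\mu_i$ is the average shock in the cell of $i$. Hence $\mathrm{MSE}(2)\le2(K+J)\le4K$ and $\mathrm{MSE}(1)\ge\|\mu\|^2$. Over the shocks, $\|\mu\|^2$ has mean $JN_0\ge aK$ and variance at most $2JN_0^2$. With probability tending to one, therefore,

$$\mathrm{MSE}(1)\ge aK/2\ge C_0\mathrm{MSE}(2).$$

**Conclusion.** The unconditional distribution of $Y$ is the same in both descriptions, and $\mathbb P[\widehat m=1]+\mathbb P[\widehat m=2]=1$. In one of the descriptions, then, with probability at least $9/20-o(1)$, the conditional distribution belongs to the stated class and $\mathrm{MSE}(\widehat m)\ge C_0Q_n$. The supremum over the class is at least this large. ∎

## References

[1] Alberici, Diego, Pierluigi Contucci, and Emanuele Mingione (2015): "A mean-field monomer-dimer model with randomness: Exact solution and rigorous results," *Journal of Statistical Physics*, 160, 1721-1732.

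[2] Andrews, Donald W. K. (1991): "Asymptotic optimality of generalized $C_L$, cross-validation, and generalized cross-validation in regression with heteroskedastic errors," *Journal of Econometrics*, 47, 359-377.

[3] Atanasov, Alexander, Jacob A. Zavatone-Veth, and Cengiz Pehlevan (2024): "Risk and cross validation in ridge regression with correlated samples," arXiv:2408.04607.

[4] Bai, Jushan, Sung Hoon Choi, and Yuan Liao (2024): "Standard errors for panel data models with unknown clusters," *Journal of Econometrics*, 240.

[5] Barnes, Matt and Artur Dubrawski (2018): "On the interaction effects between prediction and clustering," arXiv:1807.06713.

[6] Barrios, Thomas, Rebecca Diamond, Guido W. Imbens, and Michal Kolesár (2012): "Clustering, spatial correlations, and randomization inference," *Journal of the American Statistical Association*, 107, 578-591.

[7] Burman, Prabir, Edmond Chow, and Deborah Nolan (1994): "A cross-validatory method for dependent data," *Biometrika*, 81, 351-358.

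[8] Cao, Jianfei, Christian Hansen, Damian Kozbur, and Lucciano Villacorta (2021): "Inference for dependent data with learned clusters," arXiv:2107.14677.

[9] Chu, C.-K. and J. S. Marron (1991): "Comparison of two bandwidth selectors with dependent errors," *The Annals of Statistics*, 19, 1906-1918.

[10] De Brabanter, K., F. Cao, I. Gijbels, and J. Opsomer (2018): "Local polynomial regression with correlated errors in random design and unknown correlation structure," *Biometrika*, 105, 681-690.

[11] Ding, Peng, Lihua Lei, Zifeng Zhang, and Wen Zhou (2026): "Two routes to validity: Nonstandard standard errors are more robust than we think," arXiv:2612.17969.

[12] Hansen, Bruce E. (2025): "Cross-validation for clustered regression," working paper, University of Wisconsin.

[13] Hart, Jeffrey D. (1991): "Kernel regression estimation with time series errors," *Journal of the Royal Statistical Society, Series B*, 53, 173-187.

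[14] Hedayat, A. S., N. J. A. Sloane, and John Stufken (1999): *Orthogonal Arrays: Theory and Applications*, Springer.

[15] Heilmann, Ole J. and Elliott H. Lieb (1972): "Theory of monomer-dimer systems," *Communications in Mathematical Physics*, 25, 190-232.

[16] Janson, Svante (2004): "Large deviations for sums of partly dependent random variables," *Random Structures and Algorithms*, 24, 234-248.

[17] Kojevnikov, Denis and Kyungchul Song (2023): "Some impossibility results for inference with cluster dependence with large clusters," *Journal of Econometrics*, 237.

[18] Ledoux, Michel (2001): *The Concentration of Measure Phenomenon*, American Mathematical Society.

[19] Li, Ker-Chau (1987): "Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set," *The Annals of Statistics*, 15, 958-975.

[20] Moulton, Brent R. (1986): "Random group effects and the precision of regression estimates," *Journal of Econometrics*, 32, 385-397.

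[21] Opsomer, Jean, Yuedong Wang, and Yuhong Yang (2001): "Nonparametric regression with correlated errors," *Statistical Science*, 16, 134-153.

[22] Park, Yoolkyu and Hungi Jung (2026): "Minimax testing and estimation of weighted covariance on dependency graphs with unknown means," arXiv:2611.36490.

[23] Rabinowicz, Assaf and Saharon Rosset (2022): "Cross-validation for correlated data," *Journal of the American Statistical Association*, 117, 718-731.

[24] Scott, Alexander D. and Alan D. Sokal (2005): "The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma," *Journal of Statistical Physics*, 118, 1151-1261.

[25] Shearer, James B. (1985): "On a problem of Spencer," *Combinatorica*, 5, 241-245.

[26] Welch, Lloyd R. (1974): "Lower bounds on the maximum cross correlation of signals," *IEEE Transactions on Information Theory*, 20, 397-399.

[27] Whittle, P. (1960): "Bounds for the moments of linear and quadratic forms in independent variables," *Theory of Probability and Its Applications*, 5, 302-305.

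[28] Xu, Ganggang and Jianhua Z. Huang (2012): "Asymptotic optimality and efficient computation of the leave-subject-out cross-validation," *The Annals of Statistics*, 40, 3003-3030.
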